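\documentclass[twocolumn]{autart}

\usepackage{amsmath}
\usepackage{amssymb}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\K}{\mathcal{K}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\begin{frontmatter}
\runtitle{A Short Proof of Universal Approximation}

\title{Stochastic Port-Hamiltonian Neural Networks:\\
A Short Proof of Universal Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stochastic port-Hamiltonian neural networks are neural stochastic differential equations with a skew-symmetric interconnection matrix and a positive semidefinite dissipation matrix.
Di Persio, Ehrhardt and Outaleb proved that they approximate the coefficients of a stochastic port-Hamiltonian system on a compact set, the Hamiltonian in $C^2$, and its trajectories until the exit time.
We give a short proof of the full theorem from the Weierstrass theorem and It\^o's formula.
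The trajectory bound comes from evaluating one quadratic storage function at one stopping time.
We use no maximal inequality and no Gronwall lemma, and we assume no approximation theorem for networks.
The proof covers every nonpolynomial $C^2$ activation.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:introduction}
Physical structure is often built into a \textit{neural network} (NN) by restricting the form of the model.
One must then check that the restricted model can still represent the systems of interest.
For \textit{stochastic port-Hamiltonian systems} (SPHS), this is the content of the \textit{universal approximation theorem} (UAT) of Di Persio, Ehrhardt and Outaleb \cite[Section~5]{DEO}, the main theorem of their paper.
This note simplifies its proof.

\subsection{Related Work on Network Approximation}
Hornik \textit{et al.} \cite{HSW} showed that networks approximate a function together with its derivatives, and the proof in \cite{DEO} cites their result.
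Leshno \textit{et al.} \cite{LLPS} approached density by mollifying the activation and differentiating with respect to a weight, which produces monomials.
Mhaskar \cite{Mhaskar} used such differentiation in several variables, and Pinkus \cite[Section~4]{Pinkus} treats the approximation of derivatives.
Our Lemma~\ref{lem:density} is a known result and its proof follows these ideas.
We include the proof so that none of the work is left to a citation.

\subsection{Related Work on Stochastic Dynamics}
Kwossek \textit{et al.} \cite{KPT} and Cuchiero \textit{et al.} \cite{CFK} studied universal approximation by neural \textit{stochastic differential equations} (SDEs) without port-Hamiltonian structure.
The trajectory estimates in \cite{CFK} and \cite{DEO} follow the same plan.
They bound the second moment of the running maximum of the error, treating drift and noise separately, and finish with Gronwall's lemma.

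We use instead the stochastic Lyapunov method of Kushner \cite{Kushner}.
Julius and Pappas \cite{JP} applied it to the distance between two systems through \textit{stochastic simulation functions}.
Hutzenthaler and Jentzen \cite{HJ} combined It\^o's formula with exponential integrating factors to obtain general perturbation bounds at stopping times.
Our Proposition~\ref{prop:stability} is an elementary instance of these methods, proved here directly.

\subsection{Present Work}
We keep the parameterization of \cite{DEO} and its order of argument, coefficients first and trajectories second.
Three observations remove most of the estimates.

First, the theorem concerns only the probability that the error $Z_t$ crosses the level $\varepsilon$.
A crossing can be detected at a single stopping time, so moments of the running maximum are not needed.

Second, if the coefficient error is $\eta$, then the drift of $\eta^2+|Z_t|^2$ is at most a constant times this same quantity.
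After discounting, the drift is nonpositive, and there is no integral inequality to solve.

Third, the structured coefficients are sums and products of network outputs and their derivatives.
They converge when these do, so no tolerances have to be allocated.

\subsection{Contributions}
The contribution is a shorter and self-contained proof of the UAT for SPHS (Theorem~\ref{thm:uat}).
The theorem is due to \cite{DEO}, which contains the only earlier proof known to us, and the techniques are the classical ones credited above.
We add no hypothesis and weaken no conclusion, and we relax the hypothesis on the activation.
The localized passivity bounds of \cite{DEO} and a mean-square estimate follow in a few more lines.

\subsection{Organization of the Paper}
Section~\ref{sec:background} fixes the setting and proves the two auxiliary results.
Section~\ref{sec:sphnn} recalls the network model, and Section~\ref{sec:uat} proves the theorem.
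We compare the two proofs in Section~\ref{sec:discussion} and close with Section~\ref{sec:conclusion}.

\section{Theoretical Background}\label{sec:background}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.
For compact $\K\subset\RR^n$ and $h\in C^2(\RR^n)$, let
\begin{equation*}
\|h\|_{C^2(\K)}=\sup_{\K}|h|+\sup_{\K}|\nabla h|+\sup_{\K}\|\nabla^2h\|.
\end{equation*}
Throughout, $W$ is a $d$-dimensional Brownian motion, the filtration is augmented to satisfy the usual conditions, and $\inf\emptyset=\infty$.

\subsection{Stochastic Port-Hamiltonian Systems}
An SPHS is an It\^o equation
\begin{equation}\label{eq:target}
\begin{split}
dX_t&=\bigl(f(X_t)+g(X_t)u_t\bigr)\,dt+\sigma(X_t)\,dW_t,\\
f&=(J-R)\nabla H.
\end{split}
\end{equation}
Here $H\colon\RR^n\to\RR$ is the Hamiltonian and $u_t\in\RR^m$ is the input.
The maps $J,R\colon\RR^n\to\RR^{n\times n}$ describe interconnection and dissipation, $g\colon\RR^n\to\RR^{n\times m}$ is the input matrix, and $\sigma\colon\RR^n\to\RR^{n\times d}$ is the diffusion matrix.

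\subsection{The Density Lemma}
A \textit{network} with activation $G\colon\RR\to\RR$ is a finite sum
\begin{equation*}
x\mapsto\sum_i a_i\,G(w_i^\top x+s_i),\qquad w_i\in\RR^n,\ s_i\in\RR,
\end{equation*}
with scalar or matrix coefficients $a_i$.
This is a feedforward NN with one hidden layer.
A matrix whose entries are networks is itself a network.

In \cite{DEO}, $G$ is assumed to be \textit{$l$-finite} for some $l>2$, that is, $G\in C^l(\RR)$ and $0<\int_\RR|G^{(l)}|<\infty$ \cite{HSW}.
No nonzero polynomial is integrable, so this implies
\begin{equation}\label{eq:activation}
G\in C^2(\RR)\quad\text{and}\quad G\text{ is not a polynomial.}
\end{equation}
We use only \eqref{eq:activation}.

Recall the Weierstrass theorem: polynomials approximate every continuous function on a compact set $\K\subset\RR^n$ uniformly, and every $h\in C^2(\RR^n)$ in $\|\cdot\|_{C^2(\K)}$.
(For the second assertion, multiply $h$ by a smooth cutoff equal to $1$ near $\K$, convolve with a narrow Gaussian, and truncate the Taylor series of the resulting entire function.)

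\begin{lem}\label{lem:density}
Assume \eqref{eq:activation} and let $\K\subset\RR^n$ be compact.
Then networks approximate every continuous function on $\K$ uniformly, and every $h\in C^2(\RR^n)$ in $\|\cdot\|_{C^2(\K)}$.
\end{lem}

\begin{pf}
Let $\mathcal{V}$ be the closure of the linear space of scalar networks in $C^2(\RR^n)$ under the seminorm $\|\cdot\|_{C^2(\K)}$.
By the Weierstrass theorem, it suffices to show that $\mathcal{V}$ contains every monomial $x^\alpha$.
For $\varphi\in C_c^\infty(\RR)$, set
\begin{align*}
F(w,x)&=\int G(w^\top x+s)\,\varphi(s)\,ds\\
&=\int G(s)\,\varphi(s-w^\top x)\,ds.
\end{align*}
For fixed $w$, the Riemann sums of the first integral are networks.
They converge in $\|\cdot\|_{C^2(\K)}$, because the integrand and its $x$-derivatives up to order two are uniformly continuous on compact sets.
Hence $F(w,\cdot)\in\mathcal{V}$ for all $w$.

The second integral shows that $F$ is $C^\infty$ in $(w,x)$.
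Difference quotients in $w$ of such a function converge in $\|\cdot\|_{C^2(\K)}$, so by induction $\partial_w^\alpha F(w,\cdot)\in\mathcal{V}$ for all $\alpha$ and $w$.
At $w=0$, with $j=\alpha_1+\dots+\alpha_n$, this gives
\begin{equation*}
(-1)^j\,x^\alpha\int G(s)\,\varphi^{(j)}(s)\,ds\in\mathcal{V}.
\end{equation*}
The last integral is nonzero for some $\varphi$.
Otherwise every mollification of $G$ would be a polynomial of degree less than $j$, and so would their locally uniform limit $G$.
Thus $x^\alpha\in\mathcal{V}$.
\end{pf}

\subsection{The SDE Stability Estimate}
The next result contains all the stochastic calculus needed for the theorem.

\begin{prop}\label{prop:stability}
Let $Z$ be an $\RR^n$-valued It\^o process on $[0,T]$ with
\begin{equation*}
dZ_t=p_t\,dt+q_t\,dW_t,\qquad Z_0=0.
\end{equation*}
Let $\tau\le T$ be a stopping time, and assume that for some constants $L,\eta\ge0$,
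\begin{equation}\label{eq:growth}
|p_t|+\|q_t\|_F\le L|Z_t|+\eta,\qquad 0\le t\le\tau.
\end{equation}
Then, with $c=L^2+2$, for every $\varepsilon>0$,
\begin{equation*}
\mathbb{P}\Big(\sup_{0\le t\le\tau}|Z_t|>\varepsilon\Big)\le\frac{e^{cT}\eta^2}{\varepsilon^2}.
\end{equation*}
\end{prop}

\begin{pf}
Let $Y_t=\eta^2+|Z_t|^2$. By It\^o's formula,
\begin{equation*}
dY_t=\bigl(2Z_t^\top p_t+\|q_t\|_F^2\bigr)\,dt+2Z_t^\top q_t\,dW_t.
\end{equation*}
For $t\le\tau$, the inequality $2Z_t^\top p_t\le|Z_t|^2+|p_t|^2$ and \eqref{eq:growth} give
\begin{equation}\label{eq:drift}
\begin{split}
2Z_t^\top p_t+\|q_t\|_F^2&\le|Z_t|^2+(L|Z_t|+\eta)^2\\
&\le Y_t+(L^2+1)Y_t=cY_t.
\end{split}
\end{equation}
So $e^{-ct}Y_t$ has nonpositive drift on $[0,\tau]$. Stop it at
\begin{equation*}
\rho=\tau\wedge\inf\{t\colon|Z_t|\ge\varepsilon\}.
\end{equation*}
On $[0,\rho]$ we have $|Z_t|\le\varepsilon$ and $\|q_t\|_F\le L\varepsilon+\eta$, so the stochastic integral has mean zero.
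Therefore
\begin{equation*}
\mathbb{E}\bigl[e^{-c\rho}Y_\rho\bigr]\le Y_0=\eta^2.
\end{equation*}
On the event $\sup_{t\le\tau}|Z_t|>\varepsilon$ we have $|Z_\rho|=\varepsilon$, and hence $e^{-c\rho}Y_\rho\ge e^{-cT}\varepsilon^2$.
Since $Y\ge0$, the bound follows.
\end{pf}

\section{Stochastic Port-Hamiltonian Neural Networks}\label{sec:sphnn}
The model of \cite{DEO}, called an \textit{SPH-NN}, consists of four networks
\begin{gather*}
\hat A\colon\RR^n\to\RR^{n\times n},\qquad \hat D\colon\RR^n\to\RR^{r\times n},\\
\hat H\colon\RR^n\to\RR,\qquad \hat\sigma\colon\RR^n\to\RR^{n\times d}.
\end{gather*}
They determine the coefficients
\begin{equation}\label{eq:param}
\hat J=\hat A-\hat A^\top,\quad \hat R=\hat D^\top\hat D,\quad \hat f=(\hat J-\hat R)\nabla\hat H
\end{equation}
and the equation
\begin{equation}\label{eq:model}
d\widehat X_t=\bigl(\hat f(\widehat X_t)+g(\widehat X_t)u_t\bigr)\,dt+\hat\sigma(\widehat X_t)\,dW_t.
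\end{equation}
The input matrix $g$ is known and is the same as in \eqref{eq:target}.
In \cite{DEO}, the maps $\hat J,\hat R,\hat H,\hat\sigma$ are also written $\mathcal{N}_\theta^J,\mathcal{N}_\theta^R,\mathcal{N}_\theta^H,\mathcal{N}_\theta^\sigma$.

\section{Universal Approximation Theorem of SPHS}\label{sec:uat}
We now prove the theorem of \cite{DEO} and then record two consequences.

\begin{thm}[\textbf{UAT for SPHS}]\label{thm:uat}
Let $T>0$, let $\K\subset\RR^n$ and $U\subset\RR^m$ be compact, and let $G$ satisfy \eqref{eq:activation}, as every $l$-finite activation with $l>2$ does.
Let $J,R,g,\sigma$ be locally Lipschitz on $\RR^n$ and let $H\in C^2(\RR^n)$.
Suppose that on $\K$ we have $J=-J^\top$ and $R=D^\top D$, where $D\colon\K\to\RR^{r\times n}$ is continuous.

Given $\varepsilon,\delta>0$, there is an SPH-NN with the following properties.
\begin{enumerate}
\item On all of $\RR^n$, $\hat J=-\hat J^\top$ and $\hat R\succeq0$. Moreover,
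\begin{multline}\label{eq:coefficients}
\sup_{\K}\bigl(\|\hat J-J\|+\|\hat R-R\|+\|\hat\sigma-\sigma\|\bigr)\\
+\|\hat H-H\|_{C^2(\K)}\le\varepsilon.
\end{multline}
\item Let $x_0\in\K$ and $u\in C([0,T],U)$.
Let $X$ and $\widehat X$ be strong solutions of \eqref{eq:target} and \eqref{eq:model} on $[0,T]$, both started at $x_0$ and driven by $W$, and set
\begin{equation*}
\tau_\K=\inf\{t\ge0\colon X_t\notin\K\text{ or }\widehat X_t\notin\K\}.
\end{equation*}
Then
\begin{equation*}
\mathbb{P}\Big(\sup_{0\le t\le T\wedge\tau_\K}|X_t-\widehat X_t|\le\varepsilon\Big)\ge1-\delta.
\end{equation*}
\end{enumerate}
\end{thm}

\begin{pf}
By Lemma~\ref{lem:density}, applied to each entry, there are sequences of networks with $A_k\to J/2$, $D_k\to D$ and $\sigma_k\to\sigma$ uniformly on $\K$, and with $\|H_k-H\|_{C^2(\K)}\to0$.
Form $J_k,R_k,f_k$ as in \eqref{eq:param}.
Then $J_k=-J_k^\top$ and $R_k\succeq0$ everywhere.
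Sums and products of bounded functions preserve uniform convergence, so $J_k\to J$, $R_k\to R$ and $f_k\to f$ uniformly on $\K$.
Hence item (1) holds for all large $k$, and
\begin{equation*}
\eta_k=\sup_{\K}\bigl(|f-f_k|+\|\sigma-\sigma_k\|_F\bigr)\to0.
\end{equation*}

The maps $\sigma$ and $b(x,v)=f(x)+g(x)v$ are locally Lipschitz, hence Lipschitz on compact sets.
So there is an $L$ such that, for all $x,y\in\K$ and $v\in U$,
\begin{equation*}
|b(x,v)-b(y,v)|+\|\sigma(x)-\sigma(y)\|_F\le L|x-y|.
\end{equation*}
Let $\widehat X$ solve \eqref{eq:model} for the $k$th networks.
The error $Z=X-\widehat X$ starts at $0$ and has drift and diffusion
\begin{align*}
p_t&=b(X_t,u_t)-b(\widehat X_t,u_t)+(f-f_k)(\widehat X_t),\\
q_t&=\sigma(X_t)-\sigma(\widehat X_t)+(\sigma-\sigma_k)(\widehat X_t).
\end{align*}
Both solutions are continuous and $\K$ is closed, so $\tau=T\wedge\tau_\K$ is a stopping time and $X_t,\widehat X_t\in\K$ for $t\le\tau$.
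Thus \eqref{eq:growth} holds with $\eta=\eta_k$.
By Proposition~\ref{prop:stability}, the event in item (2) fails with probability at most $e^{(L^2+2)T}\eta_k^2/\varepsilon^2$.
This bound does not depend on $x_0$ or $u$, and it is below $\delta$ for all large $k$.
\end{pf}

The same sequence of networks yields the localized passivity bounds of \cite{DEO}.

\begin{cor}[\textbf{Localized weak passivity}]\label{cor:passivity}
In Theorem~\ref{thm:uat}, suppose also that for some $c_0\in\RR$,
\begin{equation*}
\gamma:=\tfrac12\Tr(\sigma\sigma^\top\nabla^2H)-\nabla H^\top R\,\nabla H\le c_0\quad\text{on }\K.
\end{equation*}
Then the SPH-NN can be chosen so that, in addition, for all $t\in[0,T]$,
\begin{equation*}
\begin{split}
\mathbb{E}\bigl[\hat H(\widehat X_{t\wedge\hat\tau})\bigr]
&\le\hat H(x_0)+\mathbb{E}\int_0^{t\wedge\hat\tau}u_s^\top\hat y(\widehat X_s)\,ds\\
&\quad+(c_0+\varepsilon)\,\mathbb{E}[t\wedge\hat\tau],
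\end{split}
\end{equation*}
where $\hat y=g^\top\nabla\hat H$ and $\hat\tau=\inf\{t\ge0\colon\widehat X_t\notin\K\}$.
The last term is at most $(c_0+\varepsilon)t$ if $c_0\ge0$, and it can be dropped if $c_0\le-\varepsilon$.
\end{cor}

\begin{pf}
Define $\gamma_k$ like $\gamma$, using $\sigma_k,H_k,R_k$.
Then $\gamma_k\to\gamma$ uniformly on $\K$, so $\gamma_k\le c_0+\varepsilon$ there for all large $k$.
Since $J_k$ is skew-symmetric, the drift of $H_k(\widehat X_t)$ is $u_t^\top\hat y(\widehat X_t)+\gamma_k(\widehat X_t)$.
Its diffusion coefficient is bounded up to $\hat\tau$.
Integrate up to $t\wedge\hat\tau$ and take expectations.
\end{pf}

\begin{rem}\label{rem:meansquare}
The proof in \cite{DEO} passes through a mean-square bound of order $\eta^2$.
Theorem~\ref{thm:uat} does not need this bound, but our argument also gives it.
In Proposition~\ref{prop:stability}, by \eqref{eq:growth} and \eqref{eq:drift}, the drift of $Y_t^2$ on $[0,\tau]$ is at most
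\begin{equation*}
2cY_t^2+4|Z_t|^2\|q_t\|_F^2\le6cY_t^2.
\end{equation*}
Stopping $e^{-6ct}Y_t^2$ at $\rho$ bounds the crossing probability by $a^2/\varepsilon^4$, where $a=e^{3cT}\eta^2$.
Consequently,
\begin{equation*}
\mathbb{E}\Big[\sup_{t\le\tau}|Z_t|^2\Big]\le\int_0^\infty\min\Big\{1,\frac{a^2}{s^2}\Big\}\,ds=2e^{3cT}\eta^2.
\end{equation*}
\end{rem}

\section{Discussion}\label{sec:discussion}
The whole argument consists of Lemma~\ref{lem:density}, Proposition~\ref{prop:stability} and the two paragraphs that prove Theorem~\ref{thm:uat}.

For the coefficients, the proof in \cite{DEO} uses the Tietze extension theorem, the approximation theorem of \cite{HSW}, eight auxiliary tolerances, and explicit estimates for $\hat J$, $\hat R$ and the drift.
Here density is proved from the Weierstrass theorem, and one passage to the limit replaces the tolerances and estimates.
A reader who takes the density of networks as known, as \cite{DEO} does, may skip the proof of Lemma~\ref{lem:density}.

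For the trajectories, \cite{DEO} bounds the drift part by the Cauchy--Schwarz inequality in time, and the martingale part by Doob's inequality and the It\^o isometry.
It then applies the inequalities of Gronwall and Markov.
Here the pointwise inequality \eqref{eq:drift} handles drift and noise together, and Markov's inequality is applied at the time $\rho$.
The tool we add is It\^o's formula for a quadratic function, and \cite{DEO} already needs that formula for passivity.
Both probability bounds are quadratic in the coefficient error.
Our exponent $(L^2+2)T$ is linear in the horizon, while the exponent in \cite{DEO} is $(4T+16)L^2T$.

The scope of the theorem is otherwise unchanged.
It gives no bound on the number of neurons and makes no claim after the exit time.

\section{Conclusion}\label{sec:conclusion}
Universal approximation for SPHS rests on two short computations.
Differentiating a mollified neuron in its weights gives all monomials, and therefore the coefficients.
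Stopping the storage function $e^{-ct}(\eta^2+|X_t-\widehat X_t|^2)$ when the error first reaches $\varepsilon$ gives the trajectory bound.

\end{document}
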